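# An Interior-Point Penalty Method for Subanalytic Nonlinear Programs: Convergence of Bounded Iterates without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence theorem of Chen and Goldfarb allows an interior-point penalty method to accumulate at any Fritz John point where the Mangasarian–Fromovitz condition fails. On a degenerate problem this can be every feasible point. We give a proximal penalty-barrier method with a stronger guarantee. We assume twice continuously differentiable data and bounded iterates, but no constraint qualification.

Suppose the constraints are subanalytic, for example polynomial or real analytic. Within a bounding box, the stationary points of the constraint violation, which include the feasible points, then split into finitely many manifolds that do not depend on the objective. Every accumulation point satisfies the first- and second-order necessary conditions for minimizing the objective on the manifold that contains it. If the objective is also subanalytic, the whole sequence of outer iterates converges, and the limiting objective value belongs to a finite set. For almost every linear perturbation of such an objective, the limit is one of finitely many points and is a strict local minimizer on its manifold. An example shows that the manifolds cannot be replaced by the feasible set itself. Under the usual nondegeneracy assumptions, the final convergence is Q-quadratic.

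**Key words.** nonlinear programming, interior-point method, penalty method, degeneracy, stratification, global convergence, second-order conditions

**AMS subject classifications.** 90C30, 90C51, 65K05, 32B20

## 1. Introduction.

The subject of this paper is the nonlinear program

$$\min\ f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge0, \tag{1.1}$$

where $f:\Re^n\to\Re$ and $c:\Re^n\to\Re^m$ are of class $C^2$. We write $F$ for the feasible set and $\theta(x)=\frac12\|c(x)\|^2$ for the constraint violation.

Chen and Goldfarb [10, 11] proved that their interior-point penalty methods converge globally without regularity assumptions on the constraints. One of the outcomes their theorems permit is a Fritz John point at which the Mangasarian–Fromovitz constraint qualification (MFCQ) fails. That outcome does not involve the objective at all. We show that, for subanalytic data, a suitably designed method delivers first- and second-order information about the objective even in this case.

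### 1.1. Interior-point $\ell_2$-penalty methods.

Let $X=\mathrm{diag}(x)$ and $\Lambda=\mathrm{diag}(\lambda)$, let $e$ be the vector of ones, and let $\nabla c(x)$ be the $n\times m$ matrix of constraint gradients. For $z=(x,\lambda,y)$ put

$$\mathcal L(z)=f(x)-x^\top\lambda+c(x)^\top y,\qquad \mathcal R_0(z)=\big(\nabla_x\mathcal L(z),\ X\lambda,\ c(x)\big).$$

The method of [11] takes regularized Newton steps. It accepts them through a piecewise linear penalty function or through the merit function

$$f(x)-\mu\sum_i\ln x_i+\gamma\|c(x)\|. \tag{1.2}$$

Suppose its iterates and modified Hessians are bounded. By Theorems 3.9 and 4.1 of [11], some accumulation point is then one of the following:

- a Karush–Kuhn–Tucker (KKT) point of (1.1);
- an infeasible KKT point of the feasibility problem $\min_{x\ge0}\theta(x)$;
- a Fritz John point at which the MFCQ fails.

Theorem 5.9 of [11] adds a superlinear rate at nondegenerate solutions. Fritz John points remain the guarantee in later work that assumes no constraint qualification, such as [12] and the complexity analyses [20, 22].

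**Example 1.1.** Let $n=2$, $u=x_1-1$ and $c(x)=(u^2,\ u^2x_2)$. Then $F$ is the half-line $\{x_1=1,\ x_2\ge0\}$, and $\nabla c=0$ on $F$. Hence the theorem above excludes no feasible point, whatever $f$ is. The approximate KKT condition of [1] excludes none either: for $u\neq0$ the matrix $\nabla c$ is nonsingular, so $\nabla f+\nabla c\,y=0$ is solvable arbitrarily close to every feasible point.

### 1.2. Critical points on strata.

Our conclusions are stated without multipliers.

**Definition 1.2.** Let $M\subset\Re^n$ be a $C^2$ submanifold, let $x\in M$, and put $g=\nabla f(x)$ and $H=\nabla^2f(x)$. The point $x$ is *critical for $f$ on $M$* if every $C^2$ curve $\xi$ in $M$ with $\xi(0)=x$ satisfies

$$g^\top\xi'(0)=0. \tag{1.3}$$

It is *second-order critical* if every such curve also satisfies

$$\xi'(0)^\top H\xi'(0)+g^\top\xi''(0)\ge0. \tag{1.4}$$

When (1.3) holds, the left side of (1.4) depends only on $\xi'(0)$. It therefore suffices to test the images of straight lines under a chart. A local minimizer of (1.1) is second-order critical on every manifold $M\subset F$ that contains it.

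Our main result is Theorem 4.3, which assumes bounded iterates. For $C^2$ data it recovers the three outcomes above, with no bound on modified Hessians. For subanalytic $c$ it adds that every accumulation point is second-order critical on a member (a *stratum*) of a finite family of manifolds determined by $c$ and a bounding box. If $f$ is also subanalytic, the outer iterates converge to a single point, and only finitely many limiting objective values are possible.

The strongest general guarantees we know for degenerate problems are the sequential optimality conditions. These include the approximate KKT condition [1], its complementary version [4], and the second-order versions [2, 19]. They assert that certain multiplier sequences exist, and they are converted into KKT or second-order conditions by means of a constraint qualification [2, 3]. Convergence of the whole sequence is known for tame problems under regularity conditions on the constraints [8, 9]. Such conditions can be restored by perturbing the constraints [7], but this changes the problem. To our knowledge, the combination of whole-sequence convergence, finitely many limiting values and second-order criticality has not been obtained without a constraint qualification.

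Several ingredients come from earlier work.

- The merit function below is that of Fiacco and McCormick [17]; see also [18].
- Proximal terms appear in interior-point methods in [13], and are combined with Łojasiewicz inequalities in [5].
- That limits of gradients are normal to strata is a classical idea. It underlies Thom stratifications [23], the microlocal Bertini–Sard theorem [21, Chapter 8] and the projection formula of [6]. Schechtman [25] proved a result of this kind for definable families of functions, with applications to smoothing methods. The first-order part of Theorem 3.4 is a version of these results for penalty-barrier functions.
- Generic linear perturbations are used as in [16].

Our contributions are the second-order part of Theorem 3.4, the estimates of Lemma 3.6, and the convergence theorem built on them.

### 1.3. Structure of the paper.

Section 2 gives the inner algorithm. Section 3 studies the limits of approximate stationary points of penalty-barrier functions. Section 4 states the overall algorithm and proves the main theorem. Section 5 treats the local rate, and Section 6 concludes.

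## 2. Solving the barrier subproblem.

### 2.1. Computing step directions.

For $\mu,\nu>0$ and $x>0$ define

$$P_{\mu,\nu}(x)=\frac{\theta(x)}{\nu}-\mu\sum_{i=1}^n\ln x_i,\qquad \Phi_\mu=f+P_{\mu,\mu}.$$

With the multiplier estimates

$$\lambda=\mu X^{-1}e,\qquad y=c(x)/\mu, \tag{2.1}$$

we have $\nabla\Phi_\mu=\nabla_x\mathcal L$ and $\nabla^2\Phi_\mu=\nabla^2_{xx}\mathcal L+X^{-1}\Lambda+\mu^{-1}\nabla c\nabla c^\top$.

Given $\delta>0$ and a center $\hat x>0$, the inner algorithm reduces

$$\Psi(x)=\Phi_\mu(x)+\tfrac\delta2\|x-\hat x\|^2 .$$

Its step $d^k$ is a global minimizer of

$$q_k(d)=\nabla\Psi(x^k)^\top d+\tfrac12d^\top\nabla^2\Psi(x^k)d\quad\text{subject to}\quad\|d\|\le r_k. \tag{2.2}$$

By [24], for some $\sigma\ge0$ the step solves

$$\begin{bmatrix}\nabla^2_{xx}\mathcal L+X^{-1}\Lambda+(\delta+\sigma)I&\nabla c\\ \nabla c^\top&-\mu I\end{bmatrix}\begin{bmatrix}d^k\\ \triangle y\end{bmatrix}=-\begin{bmatrix}\nabla\Psi\\0\end{bmatrix}.$$

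When $c\ne0$, this is the regularized matrix of [10, 11] with penalty parameter $\gamma=\|c\|/\mu$.

### 2.2. Inner algorithm.

**Algorithm 2.1. Inner Algorithm.**

*Step 0. Initialization.* Data: $\mu>0$, $\delta>0$, $\hat x>0$. Set $x^0\leftarrow\hat x$, $r_0\leftarrow1$, $k\leftarrow0$.

*Step 1. Check convergence.* If $\|\nabla\Psi(x^k)\|\le\delta$ and $\nabla^2\Psi(x^k)\succeq-\delta I$, return $x^k$.

*Step 2. Compute the step.* Obtain $d^k$ from (2.2).

*Step 3. Update.* If $x^k+d^k>0$ and $\Psi(x^k+d^k)-\Psi(x^k)\le\frac12q_k(d^k)$, set $x^{k+1}\leftarrow x^k+d^k$ and $r_{k+1}\leftarrow\min\{2r_k,1\}$. Otherwise set $x^{k+1}\leftarrow x^k$ and $r_{k+1}\leftarrow r_k/2$. Increase $k$ by one and go to Step 1.

**Proposition 2.1.** *If its iterates are bounded, Algorithm 2.1 terminates at a point $x>0$ such that*

$$\begin{cases}\text{(i)}&\Phi_\mu(x)+\frac\delta2\|x-\hat x\|^2\le\Phi_\mu(\hat x),\\ \text{(ii)}&\|\nabla\Phi_\mu(x)\|\le\delta(1+\|x-\hat x\|),\\ \text{(iii)}&\nabla^2\Phi_\mu(x)\succeq-2\delta I.\end{cases} \tag{2.3}$$

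*Proof.* The values $\Psi(x^k)$ do not increase, so the barrier confines the bounded iterates to a compact subset of $\{x>0\}$. Near this set $\nabla^2\Psi$ is bounded and uniformly continuous.

Suppose the test in Step 1 fails. A step along the negative gradient, or along an eigenvector of the least eigenvalue, shows that $q_k(d^k)\le-\delta r_k^2/2$ when $r_k$ is small. The Taylor error is $o(r_k^2)$, uniformly in $k$. Hence there is an $\bar r\in(0,1]$ such that this bound holds and the step is accepted whenever $r_k\le\bar r$.

Thus $r_k\ge\bar r/2$ for all $k$, and only finitely many rejections can occur in a row. The optimal value of (2.2) is nonincreasing in the radius, so every accepted step lowers $\Psi$ by at least $\delta\bar r^2/16$. The algorithm therefore terminates. Conditions (2.3) follow from monotonicity and Step 1. □

*Remark 2.1.* Only (2.3) is used below. Any inner solver that ends at such a point may be substituted, including one that takes nonmonotone steps as in [11].

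## 3. Limits of approximate stationary points.

Fix an integer $R\ge1$ and let

$$\Omega=[0,R]^n,\qquad\Omega_+=\{x\in\Omega:x>0\},\qquad Z=\{x\in\Omega:\nabla\theta(x)\ge0,\ X\nabla\theta(x)=0\}.$$

The set $Z$ consists of the KKT points of the feasibility problem that lie in $\Omega$. It contains $F\cap\Omega$. We shall use the identity

$$\nabla\theta=\nu\nabla P_{\mu,\nu}+\nu\mu X^{-1}e. \tag{3.1}$$

**Lemma 3.1.** *(i) Suppose $x^k\in\Omega_+$, $x^k\to x$, $\mu_k\to0$, $\nu_k\to0$, and $\{\nabla P_{\mu_k,\nu_k}(x^k)\}$ is bounded. Then $x\in Z$.*

*(ii) The function $\theta$ is constant on every connected $C^1$ submanifold contained in $Z$.*

*Proof.* By (3.1), $\nabla\theta(x^k)\ge\nu_k\nabla P_{\mu_k,\nu_k}(x^k)\to0$ and $X_k\nabla\theta(x^k)\to0$. This gives (i).

Let $v$ be tangent at $x$ to a submanifold of $Z$. If $x_i=0$ then $v_i=0$, because the submanifold lies in the nonnegative orthant. If $x_i>0$ then $\partial_i\theta(x)=0$. Hence $\nabla\theta(x)^\top v=0$, which gives (ii). □

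### 3.1. Subanalytic sets.

We call a set or map *definable* if it, or its graph, is globally subanalytic. We call $f$ or $c$ *subanalytic* if its restriction to every compact box is definable. Semialgebraic functions and real analytic functions on $\Re^n$ are subanalytic. The following facts can be found in [14, 15].

**S1.** A set described from definable sets by finitely many Boolean operations and real quantifiers is definable. In particular, derivatives and finite infima of definable functions are definable. From a definable family of nonempty sets one can select an element definably.

**S2.** Given finitely many definable sets and functions, the ambient space has a cylindrical partition into finitely many definable *cells*. Each given set is a union of cells, and each given function is $C^2$ on each cell in its domain. A cell of dimension $r$ is a connected $C^2$ submanifold. Up to a permutation of coordinates, it is the graph of a definable $C^2$ map on an open subset of $\Re^r$. For a nonempty definable set $A$, $\dim(\mathrm{cl}A\setminus A)<\dim A$.

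**S3.** A definable function $u:(0,t_0)\to\Re$ is given near $0$ by a convergent series in a root of $t$, with finitely many negative powers. Hence $u$ has a finite or infinite limit as $t\downarrow0$, and $\dot u=O(|u|/t)$. If $u$ is bounded, then $\dot u=O(t^{\alpha-1})$ for some $\alpha\in(0,1]$. If $u>0$, then $\ln u=O(|\ln t|)$.

By S2, a definable function on $U\times(0,1)$, with $U$ open and nonempty, is $C^2$ on $U'\times(0,t_0)$ for some nonempty open $U'\subset U$ and some $t_0>0$.

For the rest of this section $c$ is subanalytic. Then $Z$ is definable, and so are $\nabla P_{\mu,\nu}(x)$ and $\nabla^2P_{\mu,\nu}(x)$ as functions of $(x,\mu,\nu)$ with $x\in\Omega_+$. The function $P_{\mu,\nu}$ itself is not definable, because of the logarithm.

**Lemma 3.2.** *Let $t\mapsto(x(t),\mu(t))\in\Omega_+\times(0,\infty)$ be definable. Suppose that $\mu(t)\to0$ and that $\nabla P_{\mu(t),t}(x(t))$ stays bounded as $t\downarrow0$. Then $x(t)$ tends to a point $\bar x\in Z$, and $\theta(x(t))-\theta(\bar x)=O(t^{1+\alpha})$ for some $\alpha\in(0,1]$.*

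*Proof.* The limit exists by S3 and lies in $Z$ by Lemma 3.1. By S3 there is an $\alpha\in(0,1]$ with $\|\dot x\|=O(t^{\alpha-1})$ and $\mu=O(t^\alpha)$. Also $\dot x_i/x_i=O(1/t)$. Thus (3.1) gives

$$\frac{d}{dt}\theta(x(t))=t\,\nabla P_{\mu(t),t}(x(t))^\top\dot x+t\mu\sum_i\frac{\dot x_i}{x_i}=O(t^\alpha).$$

Integrating from $0$ completes the proof. □

The next lemma is of a kind familiar in stratification theory [23]. We prove it because we need it for functions that are not themselves definable.

**Lemma 3.3.** *Let $U\subset\Re^r$ be open, nonempty and definable. Let $G:U\times(0,t_0)\to\Re$ be $C^2$ in its first argument $s$, with $\nabla_sG$ definable. Suppose $G(s,t)\to0$ as $t\downarrow0$ for every $s\in U$. Then $\nabla_sG(s,t)\to0$ and $\nabla_s^2G(s,t)\to0$ for every $s$ in some nonempty open definable subset of $U$.*

*Proof.* By S3, each $\partial_iG(s,t)$ has a limit as $t\downarrow0$. Suppose this limit is positive, possibly infinite, on a set with nonempty interior. On that set choose definably $\tau(s)>0$ such that $\partial_iG(s,t)\ge\tau(s)$ for $t<\tau(s)$. By S2, $\tau$ is continuous on some open set, so $\tau\ge\tau_0>0$ on some cube.

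Take two points $s$ and $s+\ell e_i$ of this cube, where $\ell>0$ and $e_i$ is the $i$th unit vector. Then $G(s+\ell e_i,t)-G(s,t)\ge\ell\tau_0$ for all small $t$. This contradicts $G\to0$. Negative limits are excluded in the same way.

The definable set where $\nabla_sG\not\to0$ therefore has dimension less than $r$, and its complement contains an open cell. On that cell, repeat the argument for each $\partial_iG$ in turn. □

### 3.2. The stratification.

**Theorem 3.4.** *Suppose $c$ is subanalytic. There is a partition of $Z$ into finitely many cells, called strata, that depends only on $c$ and $R$ and has the following property. Let $f$ be any $C^2$ function. Suppose $x^k\in\Omega_+$, $x^k\to x^*$, $\mu_k\to0$, $\nu_k\to0$ and*

$$\nabla(f+P_{\mu_k,\nu_k})(x^k)\to0. \tag{3.2}$$

*Then $x^*\in Z$, and $x^*$ is critical for $f$ on its stratum. If in addition*

$$\liminf_{k\to\infty}\ \lambda_{\min}\big(\nabla^2(f+P_{\mu_k,\nu_k})(x^k)\big)\ge0, \tag{3.3}$$

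*then $x^*$ is second-order critical for $f$ on its stratum.*

*Proof.* For $\bar x\in\Omega$, $g\in\Re^n$, a symmetric matrix $H$ and $t>0$, let $E_2(\bar x,g,H,t)$ be the infimum, over $x\in\Omega_+$ and $\mu>0$, of

$$\|x-\bar x\|+\mu+\|g+\nabla P_{\mu,t}(x)\|+\max\{0,-\lambda_{\min}(H+\nabla^2P_{\mu,t}(x))\}. \tag{3.4}$$

Define $E_1(\bar x,g,t)$ in the same way without the last term. Both functions are definable and do not involve $f$. By S3, each tends to zero as $t\downarrow0$ as soon as it does so along one sequence. Hence (3.2) implies $E_1(x^*,\nabla f(x^*),t)\to0$. Together with (3.3), it implies $E_2(x^*,\nabla f(x^*),\nabla^2f(x^*),t)\to0$.

Let $M\subset Z$ be a cell. Call $\bar x\in M$ *bad for $M$* in either of two cases:

- *Case 1.* Some $g$ with $E_1(\bar x,g,t)\to0$ violates (1.3) for a curve in $M$ through $\bar x$.
- *Case 2.* Some $(g,H)$ with $E_2(\bar x,g,H,t)\to0$ violates (1.3) or (1.4) for such a curve.

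Writing these conditions in a chart shows that the bad points form a definable set. Since $x^*\in Z$ by Lemma 3.1, it suffices to partition $Z$ into finitely many cells without bad points.

*The bad points of a cell $M$ of dimension $r$ form a set of dimension less than $r$.* If $r=0$, there are no bad points. Let $r\ge1$ and suppose the claim is false. Then there are a definable $C^2$ chart $\psi$ of $M$ and a nonempty open definable set $U\subset\Re^r$ such that one of the two cases holds at all points of $\psi(U)$. We treat Case 2. For Case 1, delete every statement about $H$.

Choose definably a violating pair $(g(s),H(s))$ at $\psi(s)$. Then choose definably $(x(s,t),\mu(s,t))$ at which (3.4) is within $t$ of its infimum. For each $s\in U$, as $t\downarrow0$,

$$x(s,t)\to\psi(s),\qquad\mu(s,t)\to0,\qquad\nabla P\to-g(s),\qquad\liminf\lambda_{\min}(H(s)+\nabla^2P)\ge0. \tag{3.5}$$

Here the derivatives of $P=P_{\mu(s,t),t}$ are evaluated at $x(s,t)$.

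By S3, for each $s$ there is a positive integer $l$ with $\mu(s,t)\le t^{1/l}$ for all small $t$. The corresponding countably many definable sets of points $s$ cover $U$, so one of them has interior. After shrinking $U$, we may assume that a single $l$ works and that $x(\cdot,\cdot)$ is $C^2$ on $U\times(0,t_0)$.

By Lemma 3.1, $\theta$ has a constant value $\eta$ on $M$. Consider the functions

$$x_i(s,t)-\psi_i(s),\qquad A(s,t)=\frac{\theta(x(s,t))-\eta}{t},\qquad B_i(s,t)=t^{1/l}\ln x_i(s,t).$$

For each fixed $s$ they tend to zero, by (3.5), Lemma 3.2 and S3 respectively. Their gradients in $s$ are definable. Applying Lemma 3.3 to them one after another gives a point $s$ at which all their first and second $s$-derivatives tend to zero.

Fix this $s$ and any $w\in\Re^r$. Put $\xi(\tau)=\psi(s+\tau w)$ and $\xi_t(\tau)=x(s+\tau w,t)$. Then $\xi_t'(0)\to\xi'(0)$ and $\xi_t''(0)\to\xi''(0)$. Keeping the barrier parameter fixed at $\mu(s,t)$, define

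$$p_t(\tau)=P_{\mu(s,t),t}(\xi_t(\tau))=\frac\eta t+A(s+\tau w,t)-\frac{\mu(s,t)}{t^{1/l}}\sum_iB_i(s+\tau w,t).$$

The factor in front of the sum is at most one for small $t$. Hence $p_t'(0)\to0$ and $p_t''(0)\to0$. On the other hand, the chain rule gives

$$p_t'(0)=\nabla P^\top\xi_t'(0),\qquad p_t''(0)=\xi_t'(0)^\top\nabla^2P\,\xi_t'(0)+\nabla P^\top\xi_t''(0).$$

Letting $t\downarrow0$ and using (3.5), we obtain

$$0=-g(s)^\top\xi'(0),\qquad 0\ge-\xi'(0)^\top H(s)\xi'(0)-g(s)^\top\xi''(0).$$

Since $w$ is arbitrary, $(g(s),H(s))$ satisfies (1.3) and (1.4). This contradicts its choice and proves the claim.

*Construction of the partition.* We show by induction on $r$ that every definable subset of $Z$ of dimension $r$ splits into finitely many cells without bad points. The case $r=0$ is clear.

For $r\ge1$, split the set into cells. Subdivide each $r$-dimensional cell $M$ so that its set of bad points is a union of cells. By the claim, an $r$-dimensional piece contains no point that is bad for $M$. Such a piece is open in $M$, so it has no bad points of its own. All remaining cells together have dimension less than $r$, and the induction hypothesis applies to their union. □

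*Remark 3.1.* Theorem 3.4 also covers the merit function (1.2). If $c(x)\ne0$ and $\nu=\|c(x)\|/\gamma$, then at $x$

$$\nabla(\gamma\|c\|)=\nabla\theta/\nu,\qquad\nabla^2(\gamma\|c\|)=\nabla^2\theta/\nu-\gamma\nabla\theta\nabla\theta^\top/\|c\|^3\preceq\nabla^2\theta/\nu.$$

Infeasible approximate first- or second-order stationary points of (1.2), with $\mu\to0$ and $\gamma\to\infty$, therefore satisfy (3.2), or (3.2) and (3.3), respectively.

By Lemma 3.1, the set $\Theta=\theta(Z)$ is finite, and each stratum is either contained in $F$ or disjoint from it. Let $\mathcal V$ be the set of values of $f$ at points that are critical on their strata. Let $\Sigma$ be the set of points of $F\cap[0,R)^n$ near which $F$ does not coincide with a single stratum.

**Corollary 3.5.** *Suppose $c$ is subanalytic.*

*(i) The set $\Sigma$ is nowhere dense in $F$.*

*(ii) If $f$ is subanalytic, then $\mathcal V$ is finite.*

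*(iii) If $f$ is subanalytic, then for almost every $a\in\Re^n$ the function $f(x)+a^\top x$ has finitely many critical points on the strata. Each second-order critical point among them is a strict local minimizer on its stratum.*

*Proof.* (i) Let $O\ne\emptyset$ be the intersection of $F$ with an open box contained in $\{x<Re\}$. Among the strata that meet $O$, take $M$ of largest dimension. By the dimension inequality in S2, some point of $M\cap O$ is outside the closure of $M'\cap O$ for every other stratum $M'$. Near that point $F=M$.

(ii) The critical points on a stratum form a definable set. On each of its finitely many cells, $f$ has zero derivative and is constant.

(iii) Write a stratum of positive dimension as a graph $\psi(s)=(s,\chi(s))$, and split $a=(a',a'')$ accordingly. For fixed $a''$, the critical points are the preimages of $a'$ under the $C^1$ map

$$s\mapsto-\nabla\big(f\circ\psi+a''^\top\chi\big)(s).$$

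By the theorems of Sard and Fubini, $a'$ is a regular value of this map for almost every $a$. The Hessian in the chart is then nonsingular at every critical point. These points are isolated and form a definable set, so there are finitely many. A nonsingular positive semidefinite Hessian is positive definite, which gives the last assertion. □

### 3.3. Estimates for the function values.

The next lemma plays the role of a Łojasiewicz inequality for (1.1). It needs no bound on the multipliers. What matters is that both exponents exceed one.

**Lemma 3.6.** *Suppose $f$ and $c$ are subanalytic. There are $\alpha,\kappa\in(0,1]$, an integer $N\ge2$, and $C,\bar\delta>0$ such that*

$$x\in\Omega_+,\qquad0<\delta\le\bar\delta,\qquad0<\mu\le\delta^N,\qquad\|\nabla\Phi_\mu(x)\|\le\delta$$

*imply*

$$\mathrm{dist}(\theta(x),\Theta)\le C\mu^{1+\alpha},\qquad\mathrm{dist}(f(x),\mathcal V)\le C\delta^{1+\kappa}. \tag{3.6}$$

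*Proof.* We use two definable families of sets indexed by $t>0$. Each is either empty for all small $t$ or nonempty for all small $t$. If either is empty for all small $t$, the lemma holds vacuously, so we assume that both are nonempty.

Let $K=1+\max_\Omega\|\nabla f\|$ and $S_t=\{x\in\Omega_+:\|\nabla P_{t,t}(x)\|\le K\}$. Choose definably $x(t)\in S_t$ at which $\mathrm{dist}(\theta(\cdot),\Theta)$ is at least half its supremum over $S_t$. Lemma 3.2 shows that this supremum is $O(t^{1+\alpha})$. If $\|\nabla\Phi_\mu(x)\|\le1$, then $x\in S_\mu$. This proves the first estimate.

Fix an integer $N\ge2/\alpha$ and let

$$T_t=\{(x,\mu):x\in\Omega_+,\ 0<\mu\le t^N,\ \|\nabla\Phi_\mu(x)\|\le t\}.$$

Choose definably $(x(t),\mu(t))\in T_t$ at which $\mathrm{dist}(f(\cdot),\mathcal V)$ is at least half its supremum over $T_t$. By S3 and Theorem 3.4, $x(t)$ tends to a point $\bar x$ with $\theta(\bar x)\in\Theta$ and $f(\bar x)\in\mathcal V$.

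Since $\Theta$ is finite, the first estimate gives, for small $t$,

$$|\theta(x(t))-\theta(\bar x)|\le C\mu(t)^{1+\alpha}\le C\mu(t)\,t^2 .$$

By S3, $\frac d{dt}\theta(x(t))=O(\mu(t)\,t)$, and $\|\dot x\|=O(t^{\kappa-1})$ for some $\kappa\in(0,1]$. Consequently

$$\frac d{dt}f(x(t))=\nabla\Phi_{\mu(t)}(x(t))^\top\dot x-\frac1{\mu(t)}\frac d{dt}\theta(x(t))+\mu(t)\sum_i\frac{\dot x_i}{x_i}=O(t^\kappa)+O(t)+O(t^{N-1}).$$

Integration gives $f(x(t))-f(\bar x)=O(t^{1+\kappa})$. By the choice of the curve, this proves the second estimate. □

### 3.4. Two examples.

Consider Example 1.1 again, and let a sequence satisfying (3.2) converge to $x^*\in F$. The first component of (3.2) shows that $u^3/\nu_k$ is bounded, so $u^4/\nu_k\to0$. The second component reads

$$\partial_2f+u^4x_2/\nu_k-\mu_k/x_2\to0 .$$

Hence $\partial_2f(x^*)\ge0$, with equality if $x_2^*>0$. These are exactly the first-order conditions for minimizing $f$ on the half-line $F$.

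In general the strata depend on $c$, and not only on $F$.

**Example 3.7.** Put $u=x_1-1$ and $w=x_2-1$, and let

$$f=-u,\qquad c=w\big((w-u)^2+u^4\big).$$

Then $F$ is the half-line $w=0$. The point $(1,1)$ is a smooth point of $F$ at which $f$ is not critical on $F$. We show that local minimizers of $\Phi_\mu$ nevertheless converge to it.

On the wedge $W=\{0\le u\le1,\ |w-u|\le u/2\}$ we have $c\ge u^5/2$, and the barrier term is $O(\mu)$. Three estimates follow.

- At $u=w=\mu^{1/9}$ we have $\Phi_\mu=-\frac12\mu^{1/9}+O(\mu)$.
- On the slanted sides $c\ge u^3/8$, so there $\Phi_\mu\ge-u+u^6/(128\mu)-O(\mu)\ge-O(\mu^{1/5})$.
- Every point of $W$ with $\Phi_\mu<0$ has $u=O(\mu^{1/9})$.

For small $\mu$, a minimizer of $\Phi_\mu$ over $W$ is therefore interior to $W$, and it tends to $(1,1)$ as $\mu\to0$. Thus $\{(1,1)\}$ must be a stratum. Criticality on $F$ itself cannot be guaranteed, even by computing exact local minimizers of $\Phi_\mu$.

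## 4. Solving problem (1.1).

The outer algorithm uses the parameters

$$\delta_j=2^{-j},\qquad\mu_j=2^{-j^2}.$$

Thus $\mu_j$ decreases faster than every power of $\delta_j$. The same is true of $\mu_{j-1}^{1+\alpha}/\mu_j$ for each fixed $\alpha>0$.

To obtain a fast local rate, the algorithm also tries Newton steps on $\mathcal R_0$. Let $z$ have positive $x$- and $\lambda$-components, so that $\mathcal R_0(z)\neq0$. Define $\mathcal N(z)$ by computing $z-\nabla\mathcal R_0(z)^{-1}\mathcal R_0(z)$, where $\nabla\mathcal R_0$ is the Jacobian, and then raising to $\|\mathcal R_0(z)\|^2$ every $x$- or $\lambda$-component that is below this value.

**Algorithm 4.1. Outer Algorithm for Solving Problem (1.1).**

*Step 0. Initialization.* Choose $x^1>0$ and set $j\leftarrow1$.

*Step 1. Solve the subproblem.* Apply Algorithm 2.1 with $(\mu,\delta,\hat x)=(\mu_j,\delta_j,x^j)$, and call its output $x^{j+1}$. Form $z^{j+1}$ from (2.1) with $\mu=\mu_j$.

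*Step 2. Newton phase.* Set $w^0\leftarrow z^{j+1}$. For $l=0,1,\dots$, compute $w^{l+1}=\mathcal N(w^l)$. Go to Step 3 as soon as the Jacobian is singular or one of the following tests fails:

$$\begin{cases}\text{(i)}&\|w^{l+1}-w^l\|+\|\mathcal R_0(w^{l+1})\|\le2^{-l}\sqrt{\delta_j},\\ \text{(ii)}&\nabla^2_{xx}\mathcal L+\delta_j^{-1}(\nabla c\nabla c^\top+\Lambda)\succeq0\ \text{ at }w^{l+1}.\end{cases} \tag{4.1}$$

*Step 3. Update.* Discard the points $w^l$, increase $j$ by one, and go to Step 1.

We analyze the algorithm without a stopping rule. If every Newton phase ends, the *main sequence* is $\{x^j\}$. Otherwise it consists of the finitely many outer iterates, followed by the primal iterates of the last Newton phase.

**Assumption A.** *The primal iterates of Algorithms 2.1 and 4.1 lie in a bounded set.*

We take the integer $R$ of Section 3 so large that this set lies in $[0,R-1]^n$. By Proposition 2.1, every call in Step 1 terminates. By (2.3),

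$$\|\nabla\Phi_{\mu_j}(x^{j+1})\|\le(1+R\sqrt n)\,\delta_j,\qquad\nabla^2\Phi_{\mu_j}(x^{j+1})\succeq-2\delta_jI. \tag{4.2}$$

**Lemma 4.1.** *If a Newton phase never ends, its iterates converge R-linearly to a KKT triple $(x^*,\lambda^*,y^*)$. The point $x^*$ is second-order critical for $f$ on every $C^2$ submanifold of $F$ that contains it.*

*Proof.* Test (4.1)(i) gives R-linear convergence to a zero of $\mathcal R_0$ with $x^*\ge0$ and $\lambda^*\ge0$.

Let $\xi$ be a $C^2$ curve in $F$ with $\xi(0)=x^*$. Then $\nabla c(x^*)^\top\xi'(0)=0$. Also $\xi_i'(0)=0$ whenever $x_i^*=0$, so $\Lambda^*\xi'(0)=0$. Passing to the limit in (4.1)(ii) gives $\xi'(0)^\top\nabla^2_{xx}\mathcal L\,\xi'(0)\ge0$.

Now $f(\xi)=\mathcal L(\xi,\lambda^*,y^*)+\xi^\top\lambda^*$. Since $\nabla_x\mathcal L=0$ at the limit, the first term has zero first derivative and nonnegative second derivative at $0$. So does the second term, which is nonnegative and vanishes at $0$. □

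**Lemma 4.2.** *Suppose Assumption A holds, $f$ and $c$ are subanalytic, and every Newton phase ends. Then $\|x^{j+1}-x^j\|=O(2^{-\kappa j/2})$, with $\kappa$ as in Lemma 3.6.*

*Proof.* By (4.2), Lemma 3.6 applies to $x^j$ for large $j$, with $\mu=\mu_{j-1}$ and $\delta=(1+R\sqrt n)\delta_{j-1}$. Hence there are $\eta_j\in\Theta$ and $v_j\in\mathcal V$ such that

$$\theta(x^j)=\eta_j+O(\mu_{j-1}^{1+\alpha}),\qquad f(x^j)=v_j+O(\delta_j^{1+\kappa}).$$

The gradient bound in (4.2) also gives $\mu_{j-1}/x_i^j=O(1/\mu_{j-1})$. Thus $x_i^j$ is at least a constant times $\mu_{j-1}^2$, and $\sum_i\ln x_i^j=O(j^2)$.

Substitute these estimates, for $j$ and $j+1$, into (2.3)(i). Both $\mu_{j-1}^{1+\alpha}/\mu_j$ and $j^2\mu_j$ are $o(\delta_j^2)$, so

$$0\le\frac{\delta_j}2\|x^{j+1}-x^j\|^2\le\frac{\eta_j-\eta_{j+1}}{\mu_j}+v_j-v_{j+1}+O(\delta_j^{1+\kappa}). \tag{4.3}$$

The sets $\Theta$ and $\mathcal V$ are finite and $\mu_j\to0$. Hence (4.3) forces $\eta_{j+1}\le\eta_j$ for large $j$, and $\eta_j$ is eventually constant. From then on, (4.3) forces $v_{j+1}\le v_j$ for large $j$, so $v_j$ is eventually constant too. What remains of (4.3) is $\|x^{j+1}-x^j\|^2=O(\delta_j^\kappa)$. □

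These results combine into the main theorem.

**Theorem 4.3.** *Suppose $f$ and $c$ are $C^2$ and Assumption A holds. Let $x^*$ be any accumulation point of the main sequence of Algorithm 4.1.*

*(i) The point $x^*$ is a KKT point of (1.1), an infeasible KKT point of $\min_{x\ge0}\theta(x)$, or a Fritz John point of (1.1) at which the MFCQ fails.*

*(ii) If $c$ is subanalytic, then in all three cases $x^*$ is second-order critical for $f$ on its stratum. In particular, if $x^*$ is feasible and outside the nowhere dense subset $\Sigma$ of $F$, then $F$ is a manifold near $x^*$ and $x^*$ is second-order critical for $f$ on $F$. The strata and $\Sigma$ depend only on $c$ and $R$.*

*(iii) If $f$ and $c$ are subanalytic, the whole main sequence converges R-linearly to $x^*$. Moreover $f(x^*)$ belongs to the finite set $\mathcal V$, which depends only on $f$, $c$ and $R$.*

*(iv) If $f$ and $c$ are subanalytic, then for almost every $a\in\Re^n$ the following holds for every run with objective $f(x)+a^\top x$ that satisfies Assumption A. The limit belongs to a finite set determined by $f$, $c$, $a$ and $R$, and it is a strict local minimizer on its stratum. If it lies in $F\setminus\Sigma$, it is a strict local minimizer of the perturbed problem (1.1).*

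*Proof.* If a Newton phase never ends, statements (i)–(iii) follow from Lemma 4.1 and Corollary 3.5. Suppose that every Newton phase ends.

By (4.2) and Lemma 3.1, $x^*\in Z$. This settles (i) when $x^*$ is infeasible. Let $x^*$ be feasible. We have $\nabla_x\mathcal L(z^j)\to0$ and $X_j\lambda^j\to0$. If the multipliers are bounded along a subsequence on which $x^j\to x^*$, then $x^*$ is a KKT point. Otherwise, dividing by their norm and passing to a limit gives $(\bar\lambda,\bar y)\ne0$ with

$$\nabla c(x^*)\bar y=\bar\lambda\ge0,\qquad\bar\lambda^\top x^*=0 .$$

Then $x^*$ is a Fritz John point at which the MFCQ fails. This proves (i).

The bounds (4.2) imply (3.2) and (3.3), so Theorem 3.4 and Corollary 3.5(i) give (ii). Lemma 4.2 and Corollary 3.5(ii) give (iii).

Finally, the strata do not depend on $a$, and there are only countably many values of $R$. Hence (iv) follows from (ii), (iii) and Corollary 3.5(iii). □

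*Remark 4.1.* When the stratum of $x^*$ is a single point, statement (ii) says that $x^*$ is one of finitely many points fixed in advance by $c$ and $R$. When $x^*$ is infeasible, its stratum consists of stationary points of $\theta$ with the same violation, and (ii) concerns the minimization of $f$ among them.

## 5. Fast local convergence.

Let $z^*=(x^*,\lambda^*,y^*)$ be a KKT triple and let $\mathcal B=\{i:x_i^*=0\}$. We use the nondegeneracy conditions of [11].

**Assumption B.**

B1. *The Hessians of $f$ and of each $c_i$ are Lipschitz continuous near $x^*$.*

B2. *The columns of $\nabla c(x^*)$ and the unit vectors $e_i$, $i\in\mathcal B$, are linearly independent.*

B3. *The matrix $\nabla^2_{xx}\mathcal L(z^*)$ is positive definite on $\{d:\nabla c(x^*)^\top d=0,\ d_i=0\text{ for }i\in\mathcal B\}$.*

B4. $x^*+\lambda^*>0$.

Quadratic rates under these conditions are known for other interior-point methods [26]. The next result shows that the stronger global theorem does not cost the fast local rate.

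**Theorem 5.1.** *Suppose Assumption A holds, and an accumulation point $x^*$ of the main sequence is a KKT point satisfying Assumption B. Then some Newton phase never ends, and its iterates converge Q-quadratically to $z^*$.*

*Proof.* Under Assumption B, $\nabla\mathcal R_0(z^*)$ is nonsingular [17]. Near $z^*$, therefore, $\|\mathcal R_0(z)\|$ and $\|z-z^*\|$ are of the same order, and the Newton point has error $O(\|z-z^*\|^2)$. Since $x^*\ge0$ and $\lambda^*\ge0$, a component raised to $\|\mathcal R_0(z)\|^2$ also has an error of this order. Thus

$$\|\mathcal N(z)-z^*\|=O(\|z-z^*\|^2). \tag{5.1}$$

By B4, the null space of $\nabla c\nabla c^\top+\Lambda$ at $z^*$ is the subspace in B3. Hence $\nabla^2_{xx}\mathcal L+K(\nabla c\nabla c^\top+\Lambda)$ is positive definite near $z^*$ for some $K>0$. It follows that (4.1)(ii) holds in a fixed neighborhood of $z^*$ whenever $\lambda>0$ and $\delta_j^{-1}\ge K$.

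Suppose every Newton phase ends, and take a subsequence with $x^{j+1}\to x^*$. By B2 and the argument for Theorem 4.3(i), the multipliers are bounded along it and converge to $(\lambda^*,y^*)$. By (2.1) and (4.2), $\mathcal R_0(z^{j+1})=O(\delta_j)$, so $\|z^{j+1}-z^*\|=O(\delta_j)$.

For large $j$ in the subsequence, (5.1) gives $\|w^l-z^*\|=O(2^{-l}\delta_j)$, uniformly in $l$. Both tests in (4.1) then hold for all $l$, which is a contradiction.

So some phase never ends. By Lemma 4.1 its iterates converge to a KKT triple, whose primal part must be $x^*$. By B2 this triple is $z^*$, and (5.1) gives the rate. □

## 6. Conclusion.

For subanalytic problems with bounded iterates, we have replaced the Fritz John alternative in the theorem of Chen and Goldfarb by a conclusion that involves the objective. The main sequence of our method converges to one point. That point is second-order critical on a stratum determined by the constraints, and its objective value lies in a finite set. No constraint qualification is used, and infeasible limits are covered.

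The result has limits. It concerns Algorithm 4.1, and we do not claim it for the unchanged algorithm of [11]. The rate in Theorem 4.3(iii) counts terms of the main sequence and is not a bound on total work. At points of $\Sigma$, which include the corners of $F$, the new information concerns only directions along the stratum. Example 3.7 shows that such an exceptional set cannot be avoided by local minimization of the penalty-barrier function alone.
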